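\documentclass[preprint,12pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{frontmatter}

\title{A Sharp $d/\sqrt m$ Law for Probability Flow Residual Minimization with $m$ Hutchinson Probes on Lipschitz Fokker-Planck Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

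\begin{abstract}
Probability flow residual minimization solves a Fokker-Planck (FP) equation by training a velocity field, and Hutchinson's trace estimator is used to keep the number of derivative evaluations independent of the dimension $d$.
We determine the worst-case accuracy of this combination.
The setting is identity diffusion, a fixed time horizon, and the population loss under the model's own density, with probes held fixed along each trajectory.
The loss is minimized over all smooth velocity fields with bounded derivatives.
For uniformly Lipschitz drifts and scores, $d\ge4$, and $m$ independent Rademacher or Gaussian probes, the minimal loss and the Kullback-Leibler error of near-minimizers both have worst-case order $d/\sqrt m$.
Thus order $d^2$ probes are necessary and sufficient for a bounded error, although $d$ products give the divergence exactly.
For $m<d$ random orthogonal probes, the order is $d\sqrt{1/m-1/d}$.
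The lower bounds are attained by problems whose solution is the standard Gaussian at all times.
With $m\le cd^2/\log^2d$ independent probes, they persist up to a logarithmic factor for time-independent drifts whose derivatives of each order are bounded independently of $d$ and $m$.
The results concern the objective, and not the dynamics of a particular optimizer.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The Fokker-Planck (FP) equation describes the density of a diffusion process. In high dimensions it is attractive to represent this density by a deterministic flow, since positivity and normalization then hold automatically. The appropriate flow is the probability flow ordinary differential equation \cite{maoutsa,song}, whose velocity is the drift minus the score of the solution. Shen et al.\ \cite{shen} turn this relation into a self-consistency loss for a neural velocity field. Boffi and Vanden-Eijnden \cite{boffi} show that its $L^2$ version controls the Kullback-Leibler (KL) divergence, and Li et al.\ \cite{li} develop an iterative scheme for it.

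Wu and Liao \cite{wuliao} propose adaptive probability flow residual minimization (A-PFRM), which combines two ingredients. The residual is averaged over samples from the current model, and this loss is proved to bound the KL error. The divergence in the log-density formula is replaced by the Hutchinson trace estimator (HTE) \cite{hutchinson,ffjord}, which gives nearly constant training times up to $d=100$. Their error bound is stated for the exact residual, whereas the fast algorithm minimizes a randomized one. It is therefore natural to ask what accuracy survives when the two ingredients are used together.

The closest earlier work is that of Hu et al.\ \cite{hu-hte}, following \cite{hu-bias}. For physics-informed neural networks, they observe that squaring a residual computed with HTE adds the variance of the estimator to the loss. They prove convergence of this loss as the number of probes grows, remove the bias with two independent sets of probes, and report that the biased version suffices in their experiments. That noise in a squared loss acts as a regularizer is an older idea \cite{bishop}. For a single matrix, the best linear nonadaptive unbiased trace estimator uses random orthogonal probes \cite{wimmer}. Adaptive estimators \cite{hutchpp} and learned divergence surrogates \cite{stad} are also available. These works do not give the worst-case error of the velocity field that minimizes the randomized loss. That question is harder than a variance calculation, because the field is free to change its trajectories, and hence both the variance and the sampling density.

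In this work, we answer the question up to constant factors, for identity diffusion and a fixed time horizon. We use the population loss, with probes held fixed along trajectories. Let $\delta$ be the variance parameter of the estimator, so that $\delta=1/m$ for $m$ independent probes and $\delta\asymp 1/m-1/d$ for $m<d$ orthogonal probes. The following heuristic indicates the answer. Suppose that the drift contains order $d$ shear waves of frequency $K$ and amplitude $1/K$. Ignoring them costs $d/K^2$ in residual, and following them costs $\delta dK^2$ in probe variance. The two costs balance at $d\sqrt\delta$. Our lower bounds show that no velocity field does better, and that the minimizers respond by distorting the density.

Our contributions are the following three results.
First, for every problem with uniformly Lipschitz drift and score, the minimal loss is $O(d\sqrt\delta)$, and so is the KL error of near-minimizers (Theorem~\ref{thm:upper}).
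Second, this order is attained for all $d\ge4$ and $0<\delta\le1$. There is a problem with a stationary Gaussian solution for which every near-minimizer has a mean of size at least $c\sqrt d\,\delta^{1/4}$ at some time (Theorem~\ref{thm:lower}).
Third, the obstruction remains when all derivatives of the drift are bounded uniformly. If $\Lambda=d\sqrt\delta/\log(2/\delta)$ is large, there is such a drift for which every field within a constant factor of the minimal loss shifts nine tenths of the mass, on average in time, beyond $c\sqrt\Lambda$ standard deviations (Theorem~\ref{thm:smooth}).

Section~\ref{sec:setup} defines the problem class and the loss, and Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:tools} shows that a field with small loss cannot follow a shear wave. Section~\ref{sec:examples} constructs the two test problems, and Section~\ref{sec:conclusion} discusses the scope of the results.

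\section{Problem setup}
\label{sec:setup}

Fix $T>0$ and consider the FP equation
\begin{equation}
\label{eq:fp}
\partial_tp_t=-\dv(p_tf)+\Delta p_t,\qquad x\in\R^d,\quad t\in[0,T].
\end{equation}
With the score $s=\nabla\log p_t$, this is the continuity equation for the target velocity $v=f-s$.

We call a vector field on $\R^d\times[0,T]$ \emph{regular} if it is smooth in $x$, the field and all its $x$-derivatives are continuous in $(x,t)$, and each $x$-derivative of order at least one is bounded. No uniformity is required of these bounds. In particular, fully connected networks with tanh, softplus or SiLU activations are regular. For $L\ge1$, let $\cP_d(L)$ be the class of pairs $(f,p)$ such that
\begin{itemize}
\item $p_t$ is a positive classical probability solution of \eqref{eq:fp}, and $p_0$ has a finite second moment;
\item $f$ and $s$ are regular and $L$-Lipschitz in $x$.
\end{itemize}

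A regular field $u$ transports $p_0$ to a density $\hat p_t$. If $x_{t'}$ is the trajectory of $u$ that reaches $x$ at time $t$, then
\begin{equation}
\label{eq:cnf}
\log\hat p_t(x)=\log p_0(x_{t'})\big|_{t'=0}-\tr J_t(x),\qquad
J_t(x):=\int_0^t\nabla u(x_{t'},t')\,dt'.
\end{equation}
Write $\hat s=\nabla\log\hat p_t$, and let $\E_t$ denote expectation under $\hat p_t$. The residual, the loss and the error are
\[
\cR=u-f+\hat s,\qquad \cL(u)=\int_0^T\E_t|\cR|^2\,dt,\qquad H(t)=D_{KL}(\hat p_t\|p_t).
\]
Up to a factor $T$, $\cL$ is the adaptive loss of \cite{wuliao}. Here and below, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product on the entries of a vector, matrix or tensor.

HTE replaces $\dv u$ by $\langle Q,\nabla u\rangle$, where $Q=m^{-1}\sum_{j=1}^m\epsilon_j\epsilon_j^T$ and the $\epsilon_j$ are random probes. As in \cite{ffjord}, $Q$ is held fixed along the trajectory. Differentiating the resulting estimate of \eqref{eq:cnf} gives the random residual $\cR-\nabla\langle Q-I,J_t\rangle$. When $\E Q=I$, the expected loss is
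\begin{equation}
\label{eq:loss}
\cL_Q(u)=\cL(u)+\cV(u),\qquad
\cV(u)=\int_0^T\E_t\sum_{k}\E_Q\langle Q-I,\partial_kJ_t\rangle^2\,dt .
\end{equation}
Let $\cL_Q^*$ be the infimum of $\cL_Q$ over all regular fields. Denote by $\Pi$ the map that sets the diagonal of a matrix to zero.

\begin{assumption}[Probe variance]
\label{asm:probe}
The random matrix $Q$ is symmetric, $\E Q=I$, and there is $\delta\in(0,1]$ such that, for every matrix $M$,
\[
\tfrac\delta2\,|\Pi(M+M^T)|^2\le\E\langle Q-I,M\rangle^2\le\tfrac\delta2\,|M+M^T|^2 .
\]
\end{assumption}

For $m$ independent probes this holds with $\delta=1/m$. Rademacher probes give equality on the left, and Gaussian probes give equality on the right.

For random orthogonal probes, $Q$ is $d/m$ times a uniformly random orthogonal projection of rank $m<d$. By rotation invariance, the variance is a constant times the squared norm of the traceless part of $M+M^T$. The constant is determined by $\E|Q-I|^2=d(d-m)/m$, and the assumption holds with
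\begin{equation}
\label{eq:orth}
\delta=\frac{d(d-m)}{m(d-1)(d+2)},\qquad
\frac89\Big(\frac1m-\frac1d\Big)\le\delta\le\frac1m-\frac1d .
\end{equation}
Assumption~\ref{asm:probe} is in force throughout.

\section{Error bound for the randomized loss}
\label{sec:upper}

\subsection{Notation and entropy identity}

For a function $F$ of $(x,t)$, set
\[
\|F\|_t^2=\E_t|F|^2,\qquad \tn{F}^2=\int_0^T\|F\|_t^2\,dt .
\]
The operator norm of $\nabla^kF$ is the supremum of $|\partial_{\omega_1}\cdots\partial_{\omega_k}F|$ over unit vectors $\omega_1,\dots,\omega_k$. The standard Gaussian density is $\gamma$. Positive constants $c$ and $C$ may change from line to line. They depend only on $T$ unless stated otherwise, and never on $d$ or $\delta$. Assumption~\ref{asm:probe} gives
\begin{equation}
\label{eq:V}
\tfrac\delta2\tn{\nabla A}^2\le\cV(u)\le2\delta\,\tn{\nabla J}^2,\qquad A:=\Pi(J+J^T).
\end{equation}

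For regular $u$, the flow maps and their inverses have bounded derivatives of every positive order. Hence $J$ is bounded together with its derivatives, $\hat s$ grows at most linearly, and $\hat p_t$ has a finite second moment. When $p_0=\gamma$, all moments are finite. A cutoff argument then justifies each use below of the formula $\E_t[\dv F]=-\E_t[F\cdot\hat s]$.

We use two classical inequalities. If a density $e^{-V}$ satisfies $\nabla^2V\ge\lambda I$ with $\lambda>0$, then it obeys the Poincar\'e inequality $\Var F\le\lambda^{-1}\E|\nabla F|^2$ \cite{brascamp}, and its Lipschitz functions have Gaussian concentration \cite{ledoux}. Talagrand's inequality \cite{talagrand} states that $\mathcal W_2^2(\rho,\gamma)\le2D_{KL}(\rho\|\gamma)$ for the quadratic Wasserstein distance. If $p_t=\gamma$, it implies that for every $\lambda$-Lipschitz $F$,
\begin{equation}
\label{eq:talagrand}
\big|\,\|F\|_t-\|F\|_{L^2(\gamma)}\big|\le\lambda\sqrt{2H(t)},\qquad |\E_tx|^2\le2H(t).
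\end{equation}

The next lemma is the entropy calculation of \cite{boffi,wuliao}, kept as an identity.

\begin{lemma}[Entropy identity]
\label{lem:entropy}
Let $(f,p)\in\cP_d(L)$, let $u$ be regular, and put $g=\hat s-s$. Then
\[
\|\cR\|_t^2=\|u-v\|_t^2+\|g\|_t^2+2H'(t).
\]
In particular, $2\max_tH(t)\le\cL(u)$ and $\tn{u-v}^2+\tn g^2\le\cL(u)$.
\end{lemma}

\begin{proof}
Along a trajectory of $u$, the derivative of $\log(\hat p_t/p_t)$ is $-\dv(u-v)-(u-v)\cdot s$. Taking expectations and integrating by parts gives $H'=\E_t[(u-v)\cdot g]$. Since $\cR=(u-v)+g$, the identity follows. The two bounds follow by integration in time, using $H(0)=0$ and $H\ge0$.
\end{proof}

\subsection{A smoothed probability flow}

The variance $\cV(v)$ of the exact velocity involves second derivatives of $v$, which are not bounded uniformly over $\cP_d(L)$. We therefore compare with a smoothed flow. Smoothing a continuity equation by convolution is standard \cite[Section 8.1]{ags}.

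\begin{theorem}[Upper bound]
\label{thm:upper}
Suppose Assumption~\ref{asm:probe} holds. There is $C=C(L,T)$ such that every problem in $\cP_d(L)$ has $\cL_Q^*\le Cd\sqrt\delta$. Consequently, every regular $u$ with $\cL_Q(u)\le\cL_Q^*+\eta$ satisfies
\[
\max_{t\le T}H(t)\le\tfrac12\big(Cd\sqrt\delta+\eta\big).
\]
\end{theorem}

\begin{proof}
Put $h=\sqrt\delta/(2L)$ and $\tau(t)=h(1-e^{-t/h})$. The field $a=v-\tfrac12\tau's$ is regular and $3L$-Lipschitz. At time $t$, let $X\sim p_t$ and $Y=X+\sqrt{\tau}\,G$, where $G\sim\gamma$ is independent of $X$. Define
\[
u(y,t)=\E[a(X,t)\mid Y=y].
\]

\emph{Step 1: Regularity.} We have $u(y,t)=\int a(y+\sqrt\tau z,t)\,\nu(dz)$, where $\nu(dz)\propto p_t(y+\sqrt\tau z)\gamma(z)dz$. Since $\tau L\le1/2$, the negative log-density of $\nu$ has Hessian at least $I/2$. For a function $F$ evaluated at $y+\sqrt\tau z$,
\[
\partial_{y_j}\E_\nu F=\E_\nu\partial_jF+\Cov_\nu(F,s_j).
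\]
By iteration, each derivative of $u$ is the mean of the same derivative of $a$, plus finitely many joint cumulants of order at least two in $a$, $s$ and their derivatives. These functions are uniformly Lipschitz in $z$, so the cumulants are bounded by concentration. They are continuous in $(y,t)$, including at $t=0$, by dominated convergence. Thus $u$ is regular.

\emph{Step 2: Residual.} For a test function $\psi$,
\[
\frac{d}{dt}\E\psi(Y)=\E[\nabla\psi(Y)\cdot v(X)]+\frac{\tau'}2\E\Delta\psi(Y)=\E[\nabla\psi(Y)\cdot a(X)].
\]
The law of $Y$ therefore solves the continuity equation for $u$. It starts at $p_0$, so it equals $\hat p_t$. Since $\hat s(Y)=\E[s(X)\mid Y]$,
\[
\cR(Y)=\E\big[f(X)-f(Y)-\tfrac12\tau's(X)\,\big|\,Y\big].
\]
Now $\E|s(X)|^2=-\E\dv s(X)\le Ld$ and $\int_0^T(\tau')^2dt\le h/2$. Hence
\[
\cL(u)\le2L^2Thd+\tfrac14Lhd .
\]

\emph{Step 3: Probe variance.} For $t>0$, the law of $X$ given $Y=y$ has Poincar\'e constant at most $2\tau$. Let bars denote centering under this law. Differentiating in $y$ gives
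\[
\partial_ju_i=\tau^{-1}\E[\bar a_i\bar X_j\mid Y=y],\qquad
\partial_j\partial_ku_i=\tau^{-2}\E[\bar a_i\bar X_j\bar X_k\mid Y=y].
\]
For a unit vector $\omega$, the conditional variances satisfy $\Var(\omega\cdot a)\le18L^2\tau$ and $\Var(\omega\cdot X)\le2\tau$. For a symmetric matrix $M$ with $|M|=1$,
\[
\Var(\bar X^TM\bar X)\le8\tau\,\E|M\bar X|^2\le16\tau^2 .
\]
By the Cauchy-Schwarz inequality, $\|\nabla u\|_\op\le6L$ and $|\nabla^2u_i|\le17L/\sqrt\tau$ for each $i$. The backward flow is $e^{6LT}$-Lipschitz, and $\tau(t)\ge\frac12\min(t,h)$. Therefore
\[
|\nabla J_t|\le17Le^{6LT}\sqrt d\int_0^T\tau^{-1/2}dt\le C\sqrt{d/h}.
\]
By \eqref{eq:V}, $\cL_Q(u)\le Cd(h+\delta/h)\le Cd\sqrt\delta$. The KL bound follows from Lemma~\ref{lem:entropy}.
\end{proof}

\section{Decorrelation from shear waves}
\label{sec:tools}

In the remainder of the paper, the drift has the form
\begin{equation}
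\label{eq:gauss}
f=-x+w,\qquad \dv w-x\cdot w=0,\qquad p_0=\gamma .
\end{equation}
Then $p_t=\gamma$ for all $t$, $v=w$ and $g=\hat s+x$. Since $\E_t[\hat s\cdot x]=-d$, we have
\begin{equation}
\label{eq:fisher}
\|\hat s\|_t^2=\|g\|_t^2+2d-\E_t|x|^2\le\|g\|_t^2+2d .
\end{equation}

A lower bound must apply to every regular $u$, however large its derivatives are. The difficulty is that the loss controls $\nabla A$ but not $A$, and $\hat p_t$ need not satisfy a uniform Poincar\'e inequality. We handle this by working with a resolvent of $A$, which is bounded in operator norm.

\subsection{A dimension-free divergence inequality}

For a matrix field $B$, the pointwise bound $|\dv B|\le\sqrt d\,|\nabla B|$ loses a factor that we cannot afford. The next lemma removes it on average. Its starting point is the classical identity behind Korn's inequality.

\begin{lemma}[Divergence inequality]
\label{lem:div}
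Let $B$ be a smooth symmetric matrix field with bounded derivatives, and suppose that $\|B\|_\op\le\beta$ everywhere. Then
\begin{equation}
\label{eq:div}
\|\dv B\|_t\le\|\nabla B\|_t+4\beta\|\hat s\|_t .
\end{equation}
Moreover, with $S=\Pi(\nabla u+\nabla u^T)$,
\begin{equation}
\label{eq:pair}
|\E_t\langle B,S\rangle|\le2\|u\|_t\big(\|\nabla B\|_t+10\beta\|\hat s\|_t\big).
\end{equation}
\end{lemma}

\begin{proof}
By scaling, assume $\beta=1/2$. Summing over repeated indices,
\begin{align*}
|\dv B|^2-\partial_kB_{ij}\,\partial_jB_{ik}
&=\partial_k(B_{ik}\partial_jB_{ij})-\partial_j(B_{ik}\partial_kB_{ij})\\
&=\dv\big(2B\dv B-\dv(B^2)\big).
\end{align*}
The second equality uses $B_{ik}\partial_kB_{ij}=(\dv(B^2)-B\dv B)_j$, which holds by symmetry. Integration by parts gives
\begin{equation}
\label{eq:recursion}
\|\dv B\|_t^2\le\|\nabla B\|_t^2+\|\hat s\|_t\big(\|\dv B\|_t+\|\dv(B^2)\|_t\big).
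\end{equation}
Each power $B_l=B^{2^l}$, $l\ge0$, is symmetric with operator norm at most $1/2$, and $|\nabla B_{l+1}|\le|\nabla B_l|$. Hence $M=\sup_l\|\dv B_l\|_t$ is finite. Applying \eqref{eq:recursion} to every $B_l$ gives
\[
M^2\le\|\nabla B\|_t^2+2\|\hat s\|_tM .
\]
Thus $M\le\|\nabla B\|_t+2\|\hat s\|_t$, which proves \eqref{eq:div}.

For general $\beta$, the field $B'=\Pi B$ satisfies $\|B'\|_\op\le2\beta$ and $|\nabla B'|\le|\nabla B|$. Also,
\[
\E_t\langle B,S\rangle=2\E_t\langle B',\nabla u\rangle=-2\E_t[u\cdot(\dv B'+B'\hat s)].
\]
Applying \eqref{eq:div} to $B'$ proves \eqref{eq:pair}.
\end{proof}

\subsection{Shear waves}

Let $d\ge4$ and $n=\lfloor(d-1)/3\rfloor$, so that $d\le6n$. From now on, denote the coordinates by $x_0\in\R$, $y\in\R^n$ and $z_1,\dots,z_n\in\R^2$, with at most two further coordinates left unused.

Fix a nonzero, smooth, compactly supported planar field $b(z)=\chi(|z|^2)z^\perp$, where $z^\perp$ is $z$ rotated by a right angle. Scale it so that $|b|\le1$ and $|\nabla b|\le1$. Note that $\dv b=0$ and $z\cdot b=0$.

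For $\psi=(\psi_1,\dots,\psi_n)$ depending on $y$, let $W[\psi]$ be the vector field whose $z_i$-component is $\psi_i(y)b(z_i)$ and whose other components vanish. It rotates each plane $z_i$ at a rate set by $y$. The field $W[\psi]$ satisfies the constraint in \eqref{eq:gauss}, and so does its product with any function of $(x_0,t)$.

Let $1\le N\le n$ and $\mu\ge1$. An \emph{$(N,\mu)$-wave} is a smooth map $\phi:\R^N\to\R^n$ with bounded derivatives such that, everywhere and for all unit vectors $\omega$ of the appropriate dimension,
\begin{equation}
\label{eq:wave}
\begin{gathered}
\Delta\phi=-\mu\phi,\qquad |\phi|^2\le\ell^2:=N/\mu,\qquad \|\nabla\phi\|_\op\le1,\\
|\nabla^2(\omega\cdot\phi)|^2\le\mu,\qquad |\nabla\partial_\omega\phi|^2\le\mu .
\end{gathered}
\end{equation}
We evaluate $\phi$ at the first $N$ coordinates of $y$. For example, $\phi_i(y)=\mu^{-1/2}\sin(\sqrt\mu\,y_i)$ is an $(n,\mu)$-wave.

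\begin{lemma}[Decorrelation]
\label{lem:key}
Let $\phi$ be an $(N,\mu)$-wave, and let $w$ in \eqref{eq:gauss} be regular with $|w|\le2\ell$. Suppose that $\varepsilon\in(0,1]$ satisfies
\begin{equation}
\label{eq:eps}
\varepsilon\delta\mu^2\ge1,\qquad \varepsilon\mu N\ge d .
\end{equation}
Then every regular $u$ with $\cL_Q(u)\le\ell^2$ satisfies
\[
\Big|\int_0^T\E_t\big[u\cdot W[\phi]\big]\,dt\Big|\le C\varepsilon^{1/4}\ell^2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Bounds from the loss.} Lemma~\ref{lem:entropy} gives $U:=\tn u\le C\ell$. By \eqref{eq:fisher} and $\ell^2\le d$, we have $\tn{\hat s}^2\le Cd$. By \eqref{eq:V}, $\tn{\nabla A}^2\le2\ell^2/\delta$. With \eqref{eq:eps}, these give
\begin{equation}
\label{eq:UY}
Y:=\tn{\nabla A}+\tn{\hat s}\le C\sqrt{\varepsilon\mu N},\qquad UY\le C\sqrt\varepsilon\,N .
\end{equation}

\emph{Step 2: A test matrix.} Let $\Phi$ be the symmetric matrix field whose $(z_i,y_j)$-block is $b(z_i)\partial_j\phi_i(y)$, and which vanishes outside these blocks and their transposes. Then $\Pi\Phi=\Phi$. Since $\dv b=0$, we have $\dv\Phi=-\mu W[\phi]$. Moreover,
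\begin{equation}
\label{eq:Phi}
\|\Phi\|_\op\le1,\qquad|\Phi|^2\le2N,\qquad|\partial_\omega\Phi|^2\le4\mu,\qquad\Big\|\sum_k(\partial_k\Phi)^2\Big\|_\op\le2\mu
\end{equation}
for unit $\omega\in\R^d$. The first two bounds follow from $\|\nabla\phi\|_\op\le1$. The third follows from $|\partial_\omega\Phi|\le\sqrt2(\sqrt\mu\,|\omega_y|+|\omega_z|)$.

The fourth bound says that $|\nabla(\Phi\omega)|^2\le2\mu$. The $z_i$-component of $\Phi\omega$ is $b(z_i)\partial_{\omega_y}\phi_i$, and its $y$-component is $\sum_i(b(z_i)\cdot\omega_{z_i})\nabla\phi_i$. By \eqref{eq:wave}, the squared gradients of these two parts are at most $(\mu+1)|\omega_y|^2$ and $(\mu+1)|\omega_z|^2$, as required.

Integration by parts now gives
\begin{equation}
\label{eq:test}
\E_t\langle\Phi,S\rangle=2\mu\,\E_t\big[u\cdot W[\phi]\big]-2\E_t[u\cdot\Phi\hat s].
\end{equation}

\emph{Step 3: The resolvent stays near the identity.} Along trajectories of $u$, the real symmetric matrix $A$ starts at zero and has time derivative $S$. Put $Z=(I-\mathrm iA)^{-1}$. This is a complex symmetric matrix with $\|Z\|_\op\le1$, and its differential is $\mathrm iZ(dA)Z$. Diagonalizing $A$ shows that $|Z-I|^2=\tr(I-\re Z)$. Hence $G_1(t)=\|Z-I\|_t^2$ satisfies
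\[
G_1(0)=0,\qquad G_1'=\E_t\langle\im(Z^2),S\rangle .
\]
The matrix $\im(Z^2)$ has operator norm at most one, and its gradient has norm at most $2|\nabla A|$. By \eqref{eq:pair} and \eqref{eq:UY},
\begin{equation}
\label{eq:G1}
\max_tG_1(t)\le20UY\le C\sqrt\varepsilon\,N .
\end{equation}

\emph{Step 4: Testing the resolvent.} Let $G_2(t)=\E_t\langle\Phi,\im Z\rangle$. Then $G_2(0)=0$ and $|G_2|\le\sqrt{2NG_1}$. With $B=\re(Z\Phi Z)-\Phi$,
\begin{equation}
\label{eq:G2}
G_2'=\E_t\langle(u\cdot\nabla)\Phi,\im Z\rangle+\E_t\langle\Phi,S\rangle+\E_t\langle B,S\rangle .
\end{equation}
By \eqref{eq:Phi}, the first term on the right is at most $2\|u\|_t\sqrt{\mu G_1}$ in absolute value. The field $B$ is symmetric, $\|B\|_\op\le2$, and
\[
\partial_kB=\re\big[(\partial_kZ)\Phi Z+Z\Phi\,\partial_kZ+(Z-I)(\partial_k\Phi)Z+(\partial_k\Phi)(Z-I)\big].
\]
The first and last bounds in \eqref{eq:Phi} give $|\nabla B|\le2|\nabla A|+2\sqrt{2\mu}\,|Z-I|$. Combining \eqref{eq:pair}, \eqref{eq:test} and \eqref{eq:G2}, we obtain
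\[
\Big|2\mu\,\E_t\big[u\cdot W[\phi]\big]-G_2'\Big|\le C\|u\|_t\Big(\|\nabla A\|_t+\|\hat s\|_t+\sqrt{\mu G_1}\Big).
\]
Integrate in time, and use \eqref{eq:UY}, \eqref{eq:G1} and $U\sqrt\mu\le C\sqrt N$. This gives
\[
\mu\Big|\int_0^T\E_t\big[u\cdot W[\phi]\big]dt\Big|\le C\Big(UY+\sqrt{N\max_tG_1}\Big)\le C\varepsilon^{1/4}N .
\]
Dividing by $\mu$ proves the lemma.
\end{proof}

\section{Worst-case test problems}
\label{sec:examples}

Both problems in this section have the form \eqref{eq:gauss}. Their solution is $\gamma$, so the ellipticity and logarithmic Sobolev assumptions of \cite{wuliao} hold with constant one. The exact velocity $w$ is regular and has $\cL(w)=0$.

\subsection{A Lipschitz problem with an oscillating drift}

The first drift is the sum of a wave that oscillates in time and a small steady wave, shifted by a quarter period in space. A field with small loss follows the first wave but cannot follow the second. We show that this mismatch makes it profitable to translate the density.

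\begin{theorem}[Matching lower bound]
\label{thm:lower}
Suppose Assumption~\ref{asm:probe} holds and $d\ge4$. There are $c=c(T)>0$ and a problem in $\cP_d(4)$ with $p_t\equiv\gamma$ such that every regular $u$ with $\cL_Q(u)\le\cL_Q^*+cd\sqrt\delta$ satisfies
\[
\max_{t\le T}H(t)\ge\tfrac12\max_{t\le T}|\E_tx|^2\ge cd\sqrt\delta .
\]
In particular, $\cL_Q(u)\ge cd\sqrt\delta$ for every regular $u$.
\end{theorem}

\begin{proof}
We choose a small $\beta\in(0,1)$ and then a small $\varepsilon\in(0,1)$, both depending only on $T$. Set
\[
N=n,\qquad \mu=K^2=\frac{6}{\varepsilon\sqrt\delta},\qquad \ell^2=\frac n\mu\asymp d\sqrt\delta .
\]
Then \eqref{eq:eps} holds. Let $W^c$ and $W^s$ be the fields $W[\psi]$ for $\psi_i=K^{-1}\cos Ky_i$ and $\psi_i=K^{-1}\sin Ky_i$, respectively. Both are bounded by $\ell$ and $\sqrt2$-Lipschitz.

By smoothing a square wave of short period, choose a smooth function $\sigma$ on $[0,T]$, depending only on $\varepsilon$ and $T$, such that
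\[
\sigma(0)=0,\qquad|\sigma|\le1,\qquad\int_0^T(1-\sigma^2)\,dt\le\varepsilon,\qquad|\Sigma(t)|\le\varepsilon^2,
\]
where $\Sigma(t)=\int_0^t\sigma$. Define
\[
w=\sigma(t)W^c+\beta W^s .
\]
Then $|w|\le2\ell$, and the problem \eqref{eq:gauss} belongs to $\cP_d(4)$.

\emph{Step 1: A comparison field.} The field $u^\circ=\sigma W^c$ preserves $\gamma$ and has residual $-\beta W^s$. Thus $\cL(u^\circ)\le T\beta^2\ell^2$. If $F_r$ is the flow of $W^c$, a change of time variable gives
\[
J_t(x)=\int_0^{\Sigma(t)}\nabla W^c\big(F_{r-\Sigma(t)}(x)\big)\,dr .
\]
Since $|\nabla^2W^c|^2\le Cn\mu$, we have $|\nabla J_t|^2\le C\varepsilon^4n\mu$. By \eqref{eq:V},
\[
\cV(u^\circ)\le C\varepsilon^4\delta\mu^2\ell^2\le C\varepsilon^2\ell^2\le\beta^2\ell^2
\]
for small $\varepsilon$. Hence $\cL_Q^*\le(T+1)\beta^2\ell^2$.

Now let $\cL_Q(u)\le\cL_Q^*+\zeta\ell^2$, where $0<\zeta\le\beta^2$ is fixed in Step 3. For small $\beta$, Lemma~\ref{lem:entropy} gives
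\begin{equation}
\label{eq:near}
\cL_Q(u)\le\ell^2,\qquad \tn{u-w}\le C\beta\ell,\qquad H(t)\le C\beta^2\ell^2 .
\end{equation}
Because $K\ge1$, the ratio $\|W^s\|^2_{L^2(\gamma)}/\ell^2$ is bounded below by a positive absolute constant. By \eqref{eq:talagrand}, for small $\beta$ we therefore have $\|W^s\|_t^2\ge c_1\ell^2$ for all $t$, with $c_1>0$ absolute.

\emph{Step 2: A nonzero force.} Let $e\in\R^d$ have all its $y$-entries equal to $1/K$ and all other entries zero. Then
\[
|e|=\ell,\qquad \partial_ew=-\sigma W^s+\beta W^c,\qquad \partial_e^2w=-w .
\]
The field $\partial_ew$ satisfies the constraint in \eqref{eq:gauss}, so integration by parts gives $\E_t[g\cdot\partial_ew]=0$. Since $\cR=u-w+g$,
\begin{align*}
\mathcal F&:=\int_0^T\sigma\,\E_t[\cR\cdot\partial_ew]\,dt\\
&=\int_0^T\E_t\Big[\beta\sigma^2|W^s|^2+\beta\sigma(u-w)\cdot W^c-\sigma^2u\cdot W^s+\sigma^3W^c\cdot W^s\Big]dt .
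\end{align*}
We estimate the four terms in turn.
\begin{itemize}
\item The first is at least $c_1\beta(T-\varepsilon)\ell^2$.
\item The second is at most $C\beta^2\ell^2$ in absolute value, by \eqref{eq:near}.
\item For the third, replacing $\sigma^2$ by one changes the integral by at most $\sqrt\varepsilon\,\tn u\,\ell$. By Lemma~\ref{lem:key}, this term is at most $C\varepsilon^{1/4}\ell^2$ in absolute value.
\item For the fourth, integration by parts in $y_i$ gives
\[
\E_t[W^c\cdot W^s]=-\frac1{2K^3}\sum_{i=1}^n\E_t\big[\sin^2(Ky_i)\,|b(z_i)|^2\,\hat s_{y_i}\big].
\]
Since $\tn{\hat s}^2\le Cd$, this term is at most $C\sqrt{nd}/K^3\le C\sqrt\varepsilon\,\ell^2$ in absolute value.
\end{itemize}
Choosing $\beta$ and then $\varepsilon$ small enough yields $\mathcal F\ge c_2\ell^2$, where $c_2=c_1\beta T/2$. From now on, constants may depend on the fixed $\beta$, $\varepsilon$ and $\sigma$, and so still only on $T$.

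\emph{Step 3: Translation.} For $\kappa\in(0,1]$, put $\theta=\kappa\sigma$ and consider the regular field
\[
u^\kappa(x,t)=u(x-\theta(t)e,t)+\theta'(t)e .
\]
Since $\theta(0)=0$, its trajectories are those of $u$ translated by $\theta(t)e$. Its density and its matrix $J$ are translated in the same way, so $\cV(u^\kappa)=\cV(u)$. Its residual at $x+\theta e$ is
\[
\cR(x)+(\theta'+\theta)e-\big(w(x+\theta e)-w(x)\big).
\]
The last difference equals $\theta\,\partial_ew(x)$, up to an error of norm at most $\theta^2\ell$. Using $\tn\cR\le\ell$, we obtain
\[
\cL_Q(u^\kappa)-\cL_Q(u)\le2\kappa\int_0^T(\sigma'+\sigma)\,\E_t[\cR\cdot e]\,dt-2\kappa\mathcal F+C\kappa^2\ell^2 .
\]
Let $M(t)=\E_t[x\cdot e]$. We have $\E_t[u\cdot e]=M'$, $\E_t\hat s=0$ and $w\cdot e=0$. Hence $\E_t[\cR\cdot e]=M'+M$. After integration by parts in time, the integral above is at most $C\max_t|M|$. The left side is at least $-\zeta\ell^2$, by near-minimality. Thus, for some $C_1=C_1(T)$,
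\[
2\kappa C_1\max_t|M|\ge\big(2\kappa c_2-C_1\kappa^2-\zeta\big)\ell^2 .
\]
Take $\kappa=\min\{1,c_2/(2C_1)\}$ and $\zeta=\min\{\beta^2,\kappa c_2/2\}$. Then $\max_t|M|\ge c_2\ell^2/(2C_1)$, and so $\max_t|\E_tx|\ge c\ell$.

The KL bound follows from \eqref{eq:talagrand}. Applying Lemma~\ref{lem:entropy} along a minimizing sequence gives the bound on the loss.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the worst-case KL error of near-minimizers over $\cP_d(L)$, for $L\ge4$ and $d\ge4$. With independent probes it has order $d/\sqrt m$. Guaranteeing an error at most $\eta\le1$ thus takes order $d^2/\eta^2$ probes. With orthogonal probes, \eqref{eq:orth} gives the order $\sqrt{d(d-m)/m}$, which stays bounded away from zero even at $m=d-1$.

\subsection{A time-independent problem with uniformly smooth drift}

The preceding drift has second derivatives of size $K$. In high dimensions, a large value of $\mu$ can instead be spread over many coordinates, so that all directional derivatives stay bounded. We do this by projecting a flat torus at random. The idea comes from random projections of manifolds \cite{baraniuk} and is related to Gromov's flat tori of small curvature \cite{gromov}.

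\begin{lemma}[Uniformly smooth waves]
\label{lem:smoothwave}
There are absolute constants $c_3>0$ and $A_1,A_2,\dots$ with the following property. For integers $1\le\mu\le N$ with $N\log(7\mu)\le n$, there is an $(N,\mu)$-wave $\phi$ such that
\[
\sup_y\|\nabla^k\phi(y)\|_\op\le A_k\quad(k\ge1),\qquad\sum_{i=1}^n\E_\gamma\tanh^2\phi_i\ge c_3N/\mu .
\]
\end{lemma}

\begin{proof}
Let $\Xi$ be the set of vectors in $\{0,\pm1\}^N$ with exactly $\mu$ nonzero entries. With independent standard Gaussian vectors $a_\xi,a'_\xi\in\R^n$, set
\[
\phi(y)=\Big(\frac{N}{\mu n|\Xi|}\Big)^{1/2}\sum_{\xi\in\Xi}\big(a_\xi\cos(\xi\cdot y)+a'_\xi\sin(\xi\cdot y)\big).
\]
Then $\Delta\phi=-\mu\phi$, and $\phi$ is $2\pi$-periodic in each variable.

\emph{Step 1: Bounds at one point.} Let $\xi$ be uniform on $\Xi$, and let $\omega$ be a unit vector. Conditioning on the support of $\xi$ and applying Khintchine's inequality gives, for $k\ge1$,
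\[
\E(\xi\cdot\omega)^{2k}\le(2k-1)!!\;\E\Big(\sum_{j:\,\xi_j\ne0}\omega_j^2\Big)^k\le(2k-1)!!\,\frac\mu N .
\]
For a matrix $M$ with $N$ columns and $|M|=1$, we also have $\E|M\xi|^2=\mu/N$.

We claim that each centered Gaussian array $X$ in the table below satisfies $\E|X|^2\le\varsigma^2$, and $\Var\langle X,M\rangle\le\varsigma^2/n$ whenever $|M|=1$. All the vectors $\omega$ and $\omega_j$ have unit length.
\[
\begin{array}{c|cccc}
X&\phi(y)&\partial_{\omega_1}\cdots\partial_{\omega_k}\phi(y)&\nabla^2(\omega\cdot\phi)(y)&\nabla\partial_\omega\phi(y)\\ \hline
\varsigma^2&N/\mu&(2k-1)!!&\mu&\mu
\end{array}
\]
The first two arrays have independent, identically distributed entries, and the claim follows from the moment bound and H\"older's inequality. For the last two, $\E|X|^2$ equals $N\mu/n$ and $\mu$, respectively. Their variances in direction $M$ are
\[
\frac N{\mu n}\E(\xi^TM\xi)^2\qquad\text{and}\qquad\frac N{\mu n}\E\big[|M\xi|^2(\xi\cdot\omega)^2\big].
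\]
Since $|\xi|^2=\mu$, each is at most $(N/n)\E|M\xi|^2=\mu/n$. This proves the claim. Gaussian concentration \cite{ledoux} now gives, for $\lambda>0$,
\[
\mathbb P\big(|X|>(1+\lambda)\varsigma\big)\le e^{-n\lambda^2/2}.
\]

\emph{Step 2: Uniform bounds.} Bernstein's inequality \cite{boas} states that a bounded function $F$ on $\R$ with frequencies in $[-\Omega,\Omega]$ satisfies $\sup|F'|\le\Omega\sup|F|$. Applied along lines to linear functionals of $X$, it gives
\[
|X(y)-X(y')|\le\mu\|y-y'\|_\infty\sup|X| .
\]
Hence $\sup|X|$ is at most twice its maximum on the uniform periodic grid with $(7\mu)^N\le e^n$ points. Each unit vector on which $X$ depends may be restricted to a $1/2$-net of at most $5^n$ points, at the cost of another factor two.

For an array involving $k$ unit vectors, take $\lambda=\lambda_0\sqrt{k+1}$. A union bound shows that, outside an event of probability at most $\exp\{-n(k+1)(\lambda_0^2/2-\log5)\}$,
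\begin{equation}
\label{eq:net}
\sup|X|\le2^{k+1}\big(1+\lambda_0\sqrt{k+1}\big)\varsigma ,
\end{equation}
where the supremum is over $y$ and the unit vectors. The sum of these probabilities over all arrays and all $k$ tends to zero as $\lambda_0\to\infty$, uniformly in $n$.

\emph{Step 3: Nondegeneracy.} Put $P=\sum_i\E_\gamma\tanh^2\phi_i$. Each $\phi_i(y)$ has variance $N/(\mu n)\le1$, and $|\tanh(\rho x)|\ge\rho|\tanh x|$ for $\rho\in[0,1]$. Thus $\E P\ge cN/\mu$, with $c$ absolute. Also $\E P^2\le\E|\phi(0)|^4\le3(N/\mu)^2$.

By the Paley-Zygmund inequality, $P\ge cN/(2\mu)$ with probability bounded below by a positive absolute constant. For a large absolute $\lambda_0$, some realization therefore satisfies this bound together with all the bounds \eqref{eq:net}. Dividing it by a large absolute constant gives \eqref{eq:wave}, and changes the lower bound on $P$ only by a constant factor.
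\end{proof}

We now switch the wave off where $x_0$ is large. The loss can then be reduced by carrying the density into that region.

\begin{theorem}[Displacement for uniformly smooth drifts]
\label{thm:smooth}
Suppose Assumption~\ref{asm:probe} holds, and let $\Gamma\ge1$. There are positive constants $c$, $C_0$ and $L_1,L_2,\dots$, depending only on $T$ and $\Gamma$, with the following property. If
\[
\Lambda:=\frac{d\sqrt\delta}{\log(2/\delta)}\ge C_0,
\]
then there are a time-independent drift $f$, a regular field $u^\circ$ that is constant in space, and a number $r\ge\sqrt{c\Lambda}$ such that:
\begin{enumerate}
\item[(i)] $\sup_x\|\nabla^kf\|_\op\le L_k$ for every $k\ge1$, the $x_0$-component of $f$ is $-x_0$, and $p_t\equiv\gamma$;
\item[(ii)] every regular $u$ with $\cL_Q(u)\le\Gamma\cL_Q(u^\circ)$ satisfies
\[
\frac1T\int_0^T\hat p_t(\{x_0>r\})\,dt\ge\frac9{10},\qquad\frac1T\int_0^TH(t)\,dt\ge\frac{r^2}4 .
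\]
\end{enumerate}
In particular, (ii) applies whenever $\cL_Q(u)\le\Gamma\cL_Q^*$, and $\cL_Q^*\ge c\Lambda/2$.
\end{theorem}

\begin{proof}
We choose constants in this order: a small $\varepsilon$ and a large $\mu_0$ depending on $T$, then a small $\kappa$ and a large $C_0$ depending on $T$ and $\Gamma$. Set
\[
\mu=\lceil\mu_0/\sqrt\delta\rceil,\qquad N=\lfloor n/\log(7\mu)\rfloor,\qquad\ell^2=N/\mu,\qquad r=\kappa\ell .
\]
Take $\mu_0$ so large that $\varepsilon\mu_0^2\ge1$ and $\varepsilon\mu'\ge12\log(7\mu')$ for all $\mu'\ge\mu_0$. For large $C_0$, we then have
\[
\ell^2\asymp\Lambda,\qquad N\ge\mu,\qquad N\ge\frac d{12\log(7\mu)},\qquad r\ge2,\qquad e^{-r^2/2}\le\kappa .
\]
In particular, \eqref{eq:eps} holds.

Let $\phi$ be given by Lemma~\ref{lem:smoothwave}. Fix a smooth function $\alpha:\R\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. Applying tanh componentwise, define
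\[
w_0=W[\tanh\phi],\qquad w=\alpha(x_0/r)\,w_0,\qquad f=-x+w .
\]
Then \eqref{eq:gauss} holds, $|w|\le|w_0|\le\ell$, and $w_0$ is $\sqrt2$-Lipschitz.

\emph{Step 1: Smoothness.} Consider a derivative of $w_0$ in $k\ge1$ unit directions. By the product and chain rules, its $z_i$-component is a sum of terms whose number depends only on $k$. Each term is bounded by a constant depending on $k$ times a product $|q^{(1)}_i\cdots q^{(j)}_i|$ with $j\ge1$. Here each vector $q^{(l)}\in\R^n$ is either a directional derivative of $\phi$ of positive order, or the vector $(|\omega_{z_i}|)_i$ for one of the directions $\omega$.

The Euclidean norm of an entrywise product is at most the product of the Euclidean norms. Hence $\|\nabla^kw_0\|_\op$ is bounded in terms of $k$ alone. In $\nabla^kw$, the only term with no derivative on $w_0$ is bounded by $\ell r^{-k}\sup|\alpha^{(k)}|\le\kappa^{-1}\sup|\alpha^{(k)}|$. This proves (i).

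\emph{Step 2: A comparison field.} Let $e_0$ be the unit vector along $x_0$, and set
\[
u^\circ=\theta'(t)e_0,\qquad\theta(t)=4r(1-e^{-t/\kappa}).
\]
Its density is $\gamma(\cdot-\theta e_0)$, its probe variance is zero, and its residual is $(\theta'+\theta)e_0-w$. We have $\theta\ge3r$ for $t\ge2\kappa$, while $w=0$ for $x_0\ge2r$. Therefore
\[
\cL_Q(u^\circ)\le\frac{16r^2}\kappa+32Tr^2+\big(2\kappa+Te^{-r^2/2}\big)\ell^2\le C\kappa\ell^2 .
\]
Choose $\kappa$ so that $\Gamma\cL_Q(u^\circ)\le\varepsilon\ell^2$.

\emph{Step 3: A small loss forces displacement.} Let $\cL_Q(u)\le\varepsilon\ell^2$. Since $\tanh^2x\le x\tanh x$ and $\alpha^2\le\alpha$, we have $|w|^2\le w\cdot W[\phi]$ pointwise. Lemmas~\ref{lem:entropy} and~\ref{lem:key} give
\[
\tn w^2\le\int_0^T\E_t\big[u\cdot W[\phi]\big]dt+\sqrt T\,\ell\,\tn{u-w}\le C\varepsilon^{1/4}\ell^2 .
\]
Let $\ell_*=\|w_0\|_{L^2(\gamma)}$. Lemma~\ref{lem:smoothwave} shows that $\ell_*/\ell$ is bounded below by a positive absolute constant. The Gaussian Poincar\'e inequality gives
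\[
\E_\gamma(|w_0|-\ell_*)^2=2\ell_*\big(\ell_*-\E_\gamma|w_0|\big)\le2\Var_\gamma|w_0|\le4 .
\]
By \eqref{eq:talagrand} and $H\le\varepsilon\ell^2$, it follows that $\big\||w_0|-\ell_*\big\|_t\le2+2\sqrt\varepsilon\,\ell$.

On $\{x_0\le r\}$ we have $w=w_0$, and so $\ell_*\le|w|+\big||w_0|-\ell_*\big|$. Hence
\[
\Big(\int_0^T\hat p_t(\{x_0\le r\})\,dt\Big)^{1/2}\le C\big(\varepsilon^{1/8}+\ell^{-1}\big)\le\sqrt{T/10}
\]
for small $\varepsilon$ and large $C_0$. This is the first bound in (ii).

Finally, $\gamma(\{x_0>r\})\le e^{-r^2/2}$. Data processing for the event $\{x_0>r\}$ gives
\[
H(t)\ge\tfrac12r^2\,\hat p_t(\{x_0>r\})-\log2 .
\]
Averaging in time and using $r\ge2$ proves the second bound. The estimate for $\cL_Q^*$ follows from Lemma~\ref{lem:entropy}, because any field not covered by (ii) has a larger loss than $u^\circ$, which is covered.
\end{proof}

For large $d$, the condition $\Lambda\ge C_0$ holds for $m\le cd^2/\log^2d$ independent probes. It also holds for $m\le d-C\log^2d$ orthogonal probes. Here $c$ and $C$ depend on $T$ and $\Gamma$. Conclusion (ii) applies to the minimizers over any class of regular fields that contains $u^\circ$, even if the class also contains the exact velocity. The displaced coordinate is a stationary Ornstein-Uhlenbeck process whose equation involves no other coordinate.

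\section{Conclusion}
\label{sec:conclusion}

For identity diffusion, a fixed horizon, and uniformly Lipschitz drifts and scores, near-minimizers of the population loss \eqref{eq:loss} have worst-case KL error of order $d\sqrt\delta$. With $m$ independent probes, the error per coordinate is of order $m^{-1/2}$, uniformly in $d$. A bound on the total error requires order $d^2$ probes, which is more than the $d$ products needed for the exact divergence. This is consistent with the Brownian motion experiments in \cite{wuliao}: their exact velocity is linear in $x$, so its probe variance is zero.

The lower bounds on the loss hold for every regular field, however it is obtained. If a fixed fraction of uniform collocation points is added, they remain valid with a factor equal to the adaptive fraction. The lower bounds on the error concern near-minimizers of \eqref{eq:loss}, whose sampling density depends on the field. They do not describe the limit of an algorithm that freezes its samples or its score when taking gradients, such as that of \cite{li}. Adaptive trace estimators and probes redrawn within an ODE solve are also not covered. We do not know whether the logarithm in Theorem~\ref{thm:smooth} can be removed.

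The obstruction disappears if the variance term is removed. Multiplying two residuals computed with independent probes, as in \cite{hu-hte}, gives an unbiased estimate of $\cL$. For networks with two hidden layers, which are those used in \cite{wuliao}, probes can be avoided altogether. If $\nabla u=W_3D_2W_2D_1W_1$, with weight matrices $W_j$ and diagonal matrices $D_j$ of activation derivatives, then
\[
\dv u=\sum_{i,j}(D_2)_{ii}(W_2)_{ij}(D_1)_{jj}(W_1W_3)_{ji}.
\]
Once $W_1W_3$ has been formed, this costs a constant number of forward passes per sample. For deeper networks, the sampling cost of the unbiased loss on the problems of Section~\ref{sec:examples} is a natural next question.

\begin{thebibliography}{99}

\bibitem{maoutsa} D. Maoutsa, S. Reich, M. Opper, Interacting particle solutions of Fokker-Planck equations through gradient-log-density estimation, Entropy 22 (2020) 802.

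\bibitem{song} Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, B. Poole, Score-based generative modeling through stochastic differential equations, ICLR, 2021.

\bibitem{shen} Z. Shen, Z. Wang, S. Kale, A. Ribeiro, A. Karbasi, H. Hassani, Self-consistency of the Fokker-Planck equation, COLT, 2022. arXiv:2206.00860.

\bibitem{boffi} N. M. Boffi, E. Vanden-Eijnden, Probability flow solution of the Fokker-Planck equation, Mach. Learn.: Sci. Technol. 4 (2023). arXiv:2206.04642.

\bibitem{li} L. Li, S. Hurault, J. Solomon, Self-consistent velocity matching of probability flows, NeurIPS, 2023. arXiv:2301.13737.

\bibitem{wuliao} X. Wu, Q. Liao, Adaptive probability flow residual minimization for high-dimensional Fokker-Planck equations, arXiv:2512.19196, 2025.

\bibitem{hutchinson} M. F. Hutchinson, A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines, Comm. Statist. Simulation Comput. 18 (1989) 1059--1076.

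\bibitem{ffjord} W. Grathwohl, R. T. Q. Chen, J. Bettencourt, I. Sutskever, D. Duvenaud, FFJORD: Free-form continuous dynamics for scalable reversible generative models, ICLR, 2019.

\bibitem{hu-hte} Z. Hu, Z. Shi, G. E. Karniadakis, K. Kawaguchi, Hutchinson trace estimation for high-dimensional and high-order physics-informed neural networks, Comput. Methods Appl. Mech. Engrg. 424 (2024). arXiv:2312.14499.

\bibitem{hu-bias} Z. Hu, Z. Yang, Y. Wang, G. E. Karniadakis, K. Kawaguchi, Bias-variance trade-off in physics-informed neural networks with randomized smoothing for high-dimensional PDEs, arXiv:2311.15283, 2023.

\bibitem{bishop} C. M. Bishop, Training with noise is equivalent to Tikhonov regularization, Neural Comput. 7 (1995) 108--116.

\bibitem{wimmer} K. Wimmer, Y. Wu, P. Zhang, Optimal query complexity for estimating the trace of a matrix, ICALP, 2014. arXiv:1405.7112.

\bibitem{hutchpp} R. A. Meyer, C. Musco, C. Musco, D. P. Woodruff, Hutch++: Optimal stochastic trace estimation, SOSA, 2021.

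\bibitem{stad} G. Jagwani, S. Thorp, S. Deger, H. Peiris, StAD: Stein amortized divergence for fast likelihoods with diffusion and flow, arXiv:2605.16486, 2026.

\bibitem{brascamp} H. J. Brascamp, E. H. Lieb, On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, J. Funct. Anal. 22 (1976) 366--389.

\bibitem{ledoux} M. Ledoux, The Concentration of Measure Phenomenon, American Mathematical Society, 2001.

\bibitem{talagrand} M. Talagrand, Transportation cost for Gaussian and other product measures, Geom. Funct. Anal. 6 (1996) 587--600.

\bibitem{ags} L. Ambrosio, N. Gigli, G. Savar\'e, Gradient Flows in Metric Spaces and in the Space of Probability Measures, Birkh\"auser, 2005.

\bibitem{baraniuk} R. G. Baraniuk, M. B. Wakin, Random projections of smooth manifolds, Found. Comput. Math. 9 (2009) 51--77.

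\bibitem{gromov} M. Gromov, Curvature, Kolmogorov diameter, Hilbert rational designs and overtwisted immersions, arXiv:2210.13256, 2022.

\bibitem{boas} R. P. Boas, Entire Functions, Academic Press, 1954.

\end{thebibliography}

\end{document}
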